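\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Spectrum concentration for arbitrary skip connections:\\ a dominant path theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the input-output Jacobian of a wide random network whose $L$ blocks are joined by arbitrary skip connections, described by a scalar wiring matrix. Residual networks, dense weighted skips and static hyper-connections are special cases. We prove that the limiting singular values stay away from zero if and only if one path through the network dominates the rest, in the sense of an explicit spectral radius condition. We then give a formula for the condition number that is correct within a factor of $47$, for every wiring and depth and for Gaussian or orthogonal weights. Two sharp limits on architecture design follow. If the dominant path carries a share $e^{-\theta}$ of the squared gradient, the condition number is at least $e^{\theta/2}$. Residual networks need $e^{\theta}$, whereas harmonically decaying skips approach the exponent $1/2$. With Gaussian weights the dominant path must be the identity, and the largest effective depth compatible with a bounded condition number is of order $\sqrt L$.
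\end{abstract}

\begin{IEEEkeywords}
Skip connections, residual network, Jacobian matrix, condition number, free probability, R-diagonal operators.
\end{IEEEkeywords}

\section{Introduction}

Backpropagation multiplies the error by the transpose of the input-output Jacobian $J$, so an initialization should keep the singular values of $J$ of order one. Ling, He and Qiu~\cite{LHQ} call this property spectrum concentration. For a residual network (ResNet) with $L$ units they tie it to a weight variance of order $1/L$, and for large width and depth they find
\begin{equation}\label{eq:LHQ}
\cond(J)=\bigl(1+\theta+\sqrt{\theta^2+2\theta}\bigr)e^{\sqrt{\theta^2+2\theta}}.
\end{equation}
Here $e^{-\theta}$ is the share of the squared gradient that bypasses all weights. They close with two problems. One is to treat general skip connections. The other is the conflict between a well-conditioned Jacobian and a substantial gradient through the individual layers.

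Many other wirings are now in use, including weighted sums over all earlier layers~\cite{Dense} and hyper-connections~\cite{HC,mHC}. Their Jacobians are not products of free factors, so the S-transform method of~\cite{LHQ} does not apply. Its conclusions do not carry over either. In Section~\ref{sec:transition} we change one parameter of a ResNet and obtain a network with $1/L$ scaling, bounded spectral mean and variance, and infinite condition number. We therefore ask:
\begin{center}
\textit{Which skip connections give a well-conditioned Jacobian, and how much can they improve on the ResNet?}
\end{center}

\subsection{Related work}
Pennington, Schoenholz and Ganguli~\cite{PSG} showed that a deep network without skips cannot be nearly isometric if it uses Gaussian weights or ReLU. The ResNet spectrum was computed in~\cite{LHQ,Tarn}. Veit, Wilber and Belongie~\cite{Veit} viewed a ResNet as a sum over paths and observed that short paths carry most of the gradient. Everett~\cite{Everett} studies the related tension between preserving rank and composing layers. For hyper-connections, Sengupta, Wang and Brunswic~\cite{JPmHC} give the first moment, an operator-valued solver for the limiting law, and a sufficient condition against explosion. We know of no earlier characterization of the well-conditioned wirings, or of optimality results over all wirings.

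In free probability, Haagerup and Larsen~\cite{HL} found the spectrum of one R-diagonal operator, which is the case $L=1$ of our Theorem~\ref{th:path}. Miyagawa~\cite{Miy} showed that a polynomial in circular operators, without adjoints, is invertible exactly when the power series of its inverse is square summable. This essentially covers Theorem~\ref{th:path} for circular blocks, where only the empty path can dominate. The strong Haagerup inequalities~\cite{KS,dlS} bound the norm of a homogeneous polynomial in R-diagonal operators by the worst case for its degree. Theorem~\ref{th:edge} instead gives a two-sided estimate for each wiring, with no dependence on the degree.

Our proofs adapt three known ideas: the creation and annihilation decomposition of Ricard and Xu~\cite{RX}, the Bellman function proof of the Carleson embedding theorem~\cite{NTV}, and Connes' proof~\cite{Connes} that the reduced $C^*$-algebra of a free group has no nontrivial projections.

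\subsection{Our contributions}
Theorem~\ref{th:edge} determines the largest limiting singular value of every wiring within an absolute constant. Theorem~\ref{th:path} decides exactly when the smallest is positive and then determines it within the same constant. Together they give a necessary and sufficient condition for spectrum concentration. They also show that residual structure is unavoidable: every well-conditioned network has a single path that carries a constant share of the gradient.

Theorems~\ref{th:trade} and~\ref{th:depth} identify the best possible trade-offs. The optimal exponent in~\eqref{eq:LHQ}, over all wirings, is half that of the ResNet. With Gaussian weights and a bounded condition number, the average share of the gradient per block can be raised from order $1/L$ to order $1/\sqrt L$, and no further.

Throughout, the width tends to infinity first. The longer proofs are in the Appendix.

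\section{Problem Statement and Preliminaries}

\subsection{Problem set up}
A \emph{wiring} is a real matrix $M=(M_{lk})_{0\le l,k\le L}$. It is \emph{feedforward} if $M_{lk}=0$ for $1\le l\le k$. A feedforward wiring defines a network with input $\bv y^0\in\mathbb R^N\setminus\{0\}$ and output $\bv z^0$ by
\begin{equation}\label{eq:net}
\bv z^l=\sum_{k=0}^L M_{lk}\bv y^k\quad(0\le l\le L),\qquad
\bv y^l=\bv V^l\phi(\bv W^l\bv z^l+\bv b^l)\quad(1\le l\le L).
\end{equation}
The ResNet has all permitted entries equal to one. The chain has $M_{l,l-1}=M_{0L}=1$ and no other nonzero entries. Any network that mixes several streams with fixed scalar coefficients, from one input to one output, has the form~\eqref{eq:net}.

The $N\times N$ matrices $\bv V^l,\bv W^l$ are independent of each other, of the input and of the biases. Each is a positive multiple of either a matrix with independent $\mathcal N(0,1/N)$ entries or a Haar orthogonal matrix.\footnote{The blocks of~\cite{LHQ} have no output matrix $\bv V^l$. An orthogonal $\bv V^l$ preserves the singular values of a block, and it makes different blocks asymptotically free. Without it they need not be: for two parallel ReLU blocks, a quarter of the rows of $\bv D^1\bv W^1+\bv D^2\bv W^2$ vanish, while the free sum has no kernel.} Let $\bv D^l=\diag\phi'(\bv W^l\bv z^l+\bv b^l)$. We assume that $\phi'$ is bounded and that the empirical law of the diagonal of $\bv D^l$ converges in probability to a deterministic law other than $\delta_0$. We do not assume that the forward and backward weights are independent.

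For a \emph{walk} $w=(l_1,\dots,l_r)$ in $\{1,\dots,L\}$ and operators $X_l$, put
\[
a_w=M_{0l_r}M_{l_rl_{r-1}}\cdots M_{l_10},\qquad X_w=X_{l_r}\cdots X_{l_1},
\]
with $a_\emptyset=M_{00}$ and $X_\emptyset=1$. A \emph{path} is an increasing walk, identified with its set of blocks. The Jacobian of~\eqref{eq:net} is $\bv J=\sum_w a_w\bv X_w$, where $\bv X_l=\bv V^l\bv D^l\bv W^l$. We discard blocks that lie on no path of nonzero weight.

\subsection{Non-Hermitian free probability theory}
Let $(\cA,\tau)$ be the tracial free product of a von Neumann algebra $\cB$ and $2L$ free Haar unitaries $u_l,v_l$. For nonzero $h_l\in\cB$, the operators
\[
X_l=u_lh_lv_l
\]
are $*$-free and R-diagonal~\cite{NS}. Their adjoints, and their inverses when these exist, have the same form. Invertible always means boundedly invertible. Write $\|X\|_2^2=\tau(X^*X)$ and
\[
\sigma_l=\|X_l\|_2,\qquad \sigma_w=\sigma_{l_1}\cdots\sigma_{l_r},\qquad
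\nu_l=\sigma_l^{-4}\,\tau\bigl((X_lX_l^*)^2\bigr)-1.
\]

\begin{Proposition}[Wide limit]\label{pr:limit}
Let $h_l$ have the limiting singular value law of $\bv X_l$, and let $J=\sum_wa_wX_w$. As $N\to\infty$, the empirical spectral law of $\bv J\bv J^\T$ converges weakly in probability to the law of $JJ^*$. Suppose also that the weights are Gaussian, the bias entries are independent and symmetric, and $\phi$ is linear, ReLU or leaky ReLU. Then the extreme eigenvalues converge to the edges of that law.
\end{Proposition}

As in~\cite{LHQ}, we define the condition number through the limiting law: $\cond(J)=\|J\|\|J^{-1}\|$, or $\infty$ if $J$ is not invertible. It is always an asymptotic lower bound for $\cond(\bv J)$, and in the second case of Proposition~\ref{pr:limit} it is the limit.

A block $X_l$ is invertible only when both of its matrices are orthogonal and the limiting law of $\bv D^l$ is supported away from zero. Normalized variances add under free multiplication~\cite[Theorem 2]{LHQ}, so $\nu_l\ge1$ if either matrix is Gaussian.

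\subsection{Signal propagation}
Inverting a network creates feedback, so we also need wirings that are not feedforward. Let $M_\circ=(M_{lk})_{l,k\ge1}$, and let $\rho(M,X)$ be the spectral radius of the nonnegative matrix
\[
K=(M_{lk}^2\sigma_k^2)_{1\le l,k\le L}.
\]
Feedforward wirings have $\rho=0$.

\begin{Lemma}\label{le:series}
The operators $X_w$ are orthogonal in $L^2(\cA,\tau)$, and $\|X_w\|_2=\sigma_w$. If $\rho(M,X)<1$, then $\sum_n(\diag(X)M_\circ)^n$ converges in norm. In that case the system $z=My$, $y_l=X_lz_l$ $(l\ge1)$ has a unique solution for each $y_0$, and $z_0=Jy_0$ with $J=\sum_wa_wX_w$.
\end{Lemma}

When $\rho<1$, the forward and backward variances $f_l,g_l$ are the unique solutions of
\begin{equation}\label{eq:fg}
f_l=\sum_{k=0}^LM_{lk}^2F_k,\qquad g_k=\sum_{l=0}^LG_lM_{lk}^2,
\end{equation}
where $F_0=G_0=1$ and $F_l=\sigma_l^2f_l$, $G_l=\sigma_l^2g_l$ for $l\ge1$. The mean of the law of $JJ^*$ is
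\[
\mu=f_0=g_0=\sum_wa_w^2\sigma_w^2.
\]
We call $a_w^2\sigma_w^2/\mu$ the \emph{share} of the walk $w$.

\section{Theoretical Results}

\subsection{The largest singular value}
Assume $\rho(M,X)<1$. Delete the blocks with $f_lg_l=0$, which do not affect $J$. Regard $F$ and $G$ as diagonal matrices, and set
\[
T=G^{1/2}MF^{1/2},\qquad Q=MFM^\T,\qquad P_{jk}=M_{jk}^2F_k/f_j.
\]
Then $Q_{jj}=f_j$ and $\sum_{k\ge0}P_{jk}=1$. For $j\ge1$ define
\begin{equation}\label{eq:psi}
\psi_j=\frac1{f_j}\sum_{l\ge0,\ l\ne j}G_lQ_{lj}^2+\nu_jG_jf_j,\qquad
\Psi_j=\psi_j+\sum_{k\ge1}P_{jk}\Psi_k .
\end{equation}
The second system has a unique solution, which is nonnegative, because $(P_{jk})_{j,k\ge1}$ is similar to $K$. In words, $\Psi_j$ is the expected sum of $\psi$ along a random walk from block $j$ back to the input. Let $\widetilde\Psi_j$ be the same quantity for $M^\T$, and put
\begin{equation}\label{eq:Lambda}
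\Lambda(M,X)=\max\Bigl\{\|T\|^2,\ \max_j\Psi_j,\ \max_j\widetilde\Psi_j,\ \max_jf_jg_j\|X_j\|^2\Bigr\}.
\end{equation}
This number is computed from scalar matrices of size $L+1$. It depends on each block only through $\sigma_j$, $\nu_j$ and $\|X_j\|$.

\begin{Theorem}[Upper edge]\label{th:edge}
For every wiring with $\rho(M,X)<1$,
\[
\Lambda(M,X)\le\|J\|^2\le47\,\Lambda(M,X).
\]
Moreover, the variance of the law of $JJ^*$ is
\begin{equation}\label{eq:var}
\Var=\sum_{l,j\ge0,\ l\ne j}G_lG_jQ_{lj}^2+\sum_{j\ge1}\nu_j(f_jG_j)^2 .
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{ap:edge}. For a chain with $\sigma_l=1$, the matrix $T$ is a permutation, $Q=I$ and $\psi_j=\nu_j$. Rescaling gives
\begin{equation}\label{eq:chain}
\|X_L\cdots X_1\|^2\le47\,\sigma_1^2\cdots\sigma_L^2\,\max\Bigl\{\sum_l\nu_l,\ \max_l\frac{\|X_l\|^2}{\sigma_l^2}\Bigr\},
\end{equation}
in agreement with the linear growth found by Kargin~\cite{Kargin}. The following criterion is convenient in examples.

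\begin{Corollary}\label{co:bounded}
Let $\rho<1$, $|M_{lk}|\le1$, $|M_{l0}|=|M_{0l}|=1$ and $\sigma_l^2=c/L$. Suppose that the norms $\|X_l\|$ and the row and column sums of $(I-K)^{-1}$ are at most $C$. Then $\|J\|$ is bounded in terms of $c$ and $C$ alone.
\end{Corollary}

\begin{proof}
By~\eqref{eq:fg}, $1\le f_l,g_l\le C$ for $l\ge1$. Hence $f_0$, $\sum F_k$, $\sum G_l$ and $\|T\|$ are at most $1+cC$. Since $Q_{lj}^2\le f_lf_j$ and $\nu_j\sigma_j^2\le\|X_j\|^2$, the $\psi_j$ are bounded. So is the vector $(f_j\Psi_j)_j=(I-K)^{-1}(f_j\psi_j)_j$. The same argument applies to $M^\T$.
\end{proof}

\subsection{The smallest singular value}
Let $M$ be feedforward and let $S=\{l_1<\dots<l_r\}$ be a path. We try to invert the network by sending the signal backward along $S$ and forward through all other blocks. In the relation $z=My$, exchange inputs and outputs along $S$:
\[
(y'_l,z'_l)=\begin{cases}(z_l,y_l),&l\in S\cup\{0\},\\ (y_l,z_l),&\text{otherwise.}\end{cases}
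\]
The submatrix of $M$ with rows $l_1,\dots,l_r,0$ and columns $0,l_1,\dots,l_r$ is triangular, and its determinant is $a_S$. Hence $y\mapsto y'$ is invertible exactly when $a_S\ne0$. In that case $z'=M^Sy'$ defines the \emph{reversed wiring} $M^S$. For the empty path and $l,k\ge1$,
\begin{equation}\label{eq:pivot}
M^\emptyset_{00}=\frac1{M_{00}},\quad M^\emptyset_{l0}=\frac{M_{l0}}{M_{00}},\quad
M^\emptyset_{0k}=-\frac{M_{0k}}{M_{00}},\quad M^\emptyset_{lk}=M_{lk}-\frac{M_{l0}M_{0k}}{M_{00}}.
\end{equation}
Put $X^S_l=X_l^{-1}$ for $l\in S$ and $X^S_l=X_l$ otherwise. We call $S$ \emph{dominant} if $a_S\ne0$, the blocks on $S$ are invertible, and
\[
\rho(M^S,X^S)<1 .
\]

\begin{Theorem}[Dominant path]\label{th:path}
The operator $J$ of a feedforward wiring is invertible if and only if there is a dominant path $S$. This path is unique, $J^{-1}$ is the operator of the wiring $M^S$ with blocks $X^S$, and
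\begin{equation}\label{eq:cond}
1\le\frac{\cond(J)}{\sqrt{\Lambda(M,X)\,\Lambda(M^S,X^S)}}\le47 .
\end{equation}
\end{Theorem}

The proof is in Appendix~\ref{ap:path}. Combining the two theorems gives the general criterion.

\begin{Corollary}[Spectrum concentration]
Along any sequence of networks, the limiting singular values are bounded above if and only if $\Lambda(M,X)=O(1)$. They are bounded away from zero if and only if each network has a dominant path $S$ and $\Lambda(M^S,X^S)=O(1)$.
\end{Corollary}

With Gaussian weights, or with ReLU and a positive fraction of inactive units, no block is invertible. The only candidate is then $S=\emptyset$, and~\eqref{eq:pivot} makes the criterion fully explicit.

\subsection{Optimal trade-offs}
For an invertible network, define $\theta\ge0$ by letting $e^{-\theta}$ be the share of the dominant path. For a ResNet with all $\sigma_l<1$ this path is empty, and Lemma~\ref{le:series} gives
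\[
\|J\|_2^2=\prod_l(1+\sigma_l^2)=e^\theta,\qquad \|J^{-1}\|_2^2=\prod_l(1-\sigma_l^2)^{-1}\ge e^\theta .
\]
Thus $\theta$ extends the parameter in~\eqref{eq:LHQ}, and every such ResNet has $\cond(J)\ge e^\theta$.

\begin{Theorem}[Optimal exponent]\label{th:trade}
Every invertible feedforward network satisfies $\cond(J)\ge e^{\theta/2}$. Conversely, fix any common law for the blocks and any $\varepsilon>0$. There are feedforward wirings with empty dominant path, arbitrarily large $\theta$, and
\[
\cond(J)\le e^{(1/2+\varepsilon)\theta}.
\]
\end{Theorem}

\begin{proof}
On the indices $S\cup\{0\}$, the matrix $M^S$ is the inverse of the triangular submatrix above. The diagonal entries of that inverse are the reciprocals of the factors of $a_S$. So the walk $(l_r,\dots,l_1)$ has weight $1/a_S$ in $M^S$. By Lemma~\ref{le:series} and $\|X_l^{-1}\|_2\ge1/\sigma_l$, we get $\|J^{-1}\|_2\ge1/(|a_S|\sigma_S)$. Hence $\cond(J)\ge\|J\|_2\|J^{-1}\|_2\ge e^{\theta/2}$. The wirings are constructed in Section~\ref{sec:harmonic}.
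\end{proof}

When no block is invertible, the first claim reads
\[
\|J-M_{00}\|_2^2\le\bigl(1-\cond(J)^{-2}\bigr)\|J\|_2^2 .
\]
So a nearly isometric Jacobian must be nearly a multiple of the identity. This extends the obstruction of~\cite{PSG} from chains to all wirings.

We turn to the gradient through individual blocks. In a feedforward network, the paths through block $l$ have total share $p_l=f_lG_l/\mu$. The \emph{effective depth} $\sum_lp_l$ is the mean length of a path drawn according to its share. For a ResNet, the variance formula of~\cite{LHQ} becomes $\Var/\mu^2=\sum_l(2p_l(1-p_l)+\nu_lp_l^2)$. With $\nu_l\ge1$, a bounded relative variance therefore forces a bounded effective depth. Other wirings do better, up to the following limit.

\begin{Theorem}[Optimal effective depth]\label{th:depth}
If $\nu_l\ge\nu>0$ for all $l$, every feedforward wiring satisfies
\[
\sum_lp_l\le\sqrt{\frac{L\Var}{\nu\mu^2}}\le\cond(J)\sqrt{L/\nu}.
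\]
Conversely, fix any common law for the blocks. For every square $L$ there is a wiring with effective depth at least $\sqrt L/3$ and with $\cond(J)$ bounded independently of $L$.
\end{Theorem}

\begin{proof}
By~\eqref{eq:var}, $\Var\ge\nu\mu^2\sum_lp_l^2$. Apply the Cauchy--Schwarz inequality, and then use $\Var\le\|J\|^2\mu$ and $\mu\ge\|J^{-1}\|^{-2}$. The wirings are constructed in Section~\ref{sec:units}.
\end{proof}

\section{Explicit Architectures}
In this section all blocks are multiples of operators with one fixed law. A scalar factor in a block can be absorbed into a column of $M$, so we normalize $\sigma_l$ as convenient. For Gaussian ReLU blocks the law does not depend on the wiring. By Proposition~\ref{pr:limit}, the conclusions then hold for the limit of $\cond(\bv J)$ itself.

\subsection{A phase transition under $1/L$ scaling}\label{sec:transition}
Keep the ResNet output, but let each block read a mixture of the residual stream and the input:
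\[
\bv z^l=\bv y^0+\alpha\sum_{1\le k<l}\bv y^k,\qquad \bv z^0=\sum_{k\ge0}\bv y^k,\qquad 0<\alpha<1 .
\]
Take noninvertible blocks with $\sigma_l^2=c/L$. The row and column sums of $(I-K)^{-1}$ are at most $e^c$. By Corollary~\ref{co:bounded}, $\|J\|$ is bounded in $L$ for every $c$, and so are the mean and variance.

By~\eqref{eq:pivot}, $M^\emptyset_{lk}$ equals $\alpha-1$ for $k<l$ and $-1$ for $k\ge l$. Put $\beta=(1-\alpha)^2$. The matrix $K$ of the reversed wiring has the positive eigenvector $(\beta^{k/L})_k$, and therefore
\[
\rho(M^\emptyset,X)=\frac cL\cdot\frac{1-\beta}{1-\beta^{1/L}}\longrightarrow\frac c{c_*},\qquad
c_*=\frac{\log(1/\beta)}{1-\beta}.
\]
If $c>c_*$, then $\cond(J)=\infty$ for all large $L$. If $c<c_*$, this eigenvector and its reversal bound the row and column sums of $(I-K)^{-1}$ by $1/(\beta(1-\rho))$, so $\cond(J)$ stays bounded as $L\to\infty$. For $\alpha=1/2$ the threshold is $c_*=\frac43\log4\approx1.85$. It tends to infinity as the wiring approaches the ResNet.

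\subsection{Harmonic skip connections}\label{sec:harmonic}
We prove the second part of Theorem~\ref{th:trade}. Take $\sigma_l=1$ and fix an integer $r$. Let $\alpha_j$ be a positive multiple of $1/j$ for $1\le j\le r$ and zero otherwise, normalized by $\sum_j\alpha_j^2=1$. Put
\[
H=\sum_{j\le r}\frac1j,\qquad m=\sum_jj\alpha_j^2,\qquad\text{so that}\quad\sum_j\alpha_j=\sqrt{mH}.
\]
For a large multiple $n$ of $4$, let $\gamma=\sqrt m/n$ and define a unit with $n$ blocks by
\[
M_{00}=M_{l0}=1,\qquad M_{0l}=\gamma,\qquad M_{lk}=\gamma+\alpha_{l-k}\quad(1\le k<l\le n).
\]
This is a ResNet in which each block also reads the $r$ preceding blocks directly. Let $J_1$ be its operator.

Consider a random walk from $0$ with steps in $\{1,\dots,r\}$ of mean $m'$. Let $U(t)$ be its expected number of visits to $[0,t)$. Wald's identity gives
\begin{equation}\label{eq:wald}
t/m'\le U(t)\le(t+r)/m'.
\end{equation}

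\emph{The inverse of the unit.} By~\eqref{eq:pivot}, $M^\emptyset_{lk}$ equals $\alpha_{l-k}$ for $k<l$ and $-\gamma$ for $k\ge l$. The corresponding $K$ is entrywise at most $R+\gamma^2\bv 1\bv 1^\T$, where $R_{lk}=\alpha_{l-k}^2$. Apply~\eqref{eq:wald} to the step law $(\alpha_j^2)$. As $n\to\infty$,
\[
s:=\gamma^2\bv 1^\T(I-R)^{-1}\bv 1=\gamma^2\sum_{t=1}^nU(t)\longrightarrow\frac12 .
\]
Also $\gamma^2\sum_{i\ge0}\bv 1^\T(R+\gamma^2\bv 1\bv 1^\T)^i\bv 1=s+s^2+\cdots$. For large $n$ this is finite, so the empty path is dominant and $\|J_1^{-1}\|_2^2\le1/(1-s)\le3$.

\emph{The unit itself.} We have $M_{lk}^2\ge\alpha_{l-k}^2+2\gamma\alpha_{l-k}$. Choose $\lambda>0$ so that $(\alpha_j^2+2\gamma\alpha_j)e^{-\lambda j}$ is a probability law. Expanding to first order shows that $\lambda n\to2\sqrt H$ and that the mean $m'$ of this law tends to $m$. Let $\pi_j$ be the probability that the walk with this step law visits $j$. Keeping only $n/2\le j<3n/4$ and using~\eqref{eq:wald},
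\[
\|J_1\|_2^2\ge\gamma^2\sum_{j=0}^{n-1}(n-j)e^{\lambda j}\pi_j
\ge\gamma^2\,\frac n4\,e^{\lambda n/2}\,\frac{n/4-r}{m'}\longrightarrow\frac{e^{\sqrt H}}{16}.
\]
By choosing $r$ and then $n$, we can make $\theta_1=\log\|J_1\|_2^2$ as large as we wish while $\|J_1^{-1}\|_2^2\le3$.

\emph{Stacking.} Compose $q$ copies of the unit with independent weights, so that $J=J_q\cdots J_1$. The reversed wiring consists of the reversed units in the opposite order. Its matrix $K$ is block triangular, so the empty path is dominant and $\theta=q\theta_1$.

The $J_i$ are $*$-free. The singular value law of their product depends only on their individual singular value laws, so~\eqref{eq:chain} applies to the $J_i$ and to their inverses. Hence $\cond(J)\le Cq\,(3e^{\theta_1})^{q/2}$, with $C$ independent of $q$. Therefore
\[
\limsup_{q\to\infty}\frac{\log\cond(J)}{\theta}\le\frac12+\frac{\log3}{2\theta_1},
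\]
which completes the proof of Theorem~\ref{th:trade}.

\subsection{Deep residual units}\label{sec:units}
We prove the second part of Theorem~\ref{th:depth}. Let $L=q^2$ and $\sigma_l=1$. Use $q$ residual units, each containing a chain of $q$ blocks:
\[
J=(1+Y_q)\cdots(1+Y_1),\qquad Y_i=(2q)^{-1/2}X_{i,q}\cdots X_{i,1}.
\]
Every block has $p_l=1/(2q+1)$, so the effective depth is at least $q/3$.

Regard the $Y_i$ as the blocks of a ResNet, after moving their inner unitaries into $\cB$. They satisfy $\|Y_i\|_2^2=1/(2q)$, and $\|Y_i\|=O(1)$ by~\eqref{eq:chain}. The ResNet wiring and its reversal~\eqref{eq:pivot} have entries in $\{0,\pm1\}$. In both cases the row and column sums of $K$ are at most $1/2$. Corollary~\ref{co:bounded} bounds $\|J\|$ and $\|J^{-1}\|$ independently of $q$, as required.

\section{Discussion and Conclusion}
For wide networks with fixed scalar skip connections, conditioning at initialization reduces to computations with the wiring matrix. A bounded condition number requires a dominant path, and with Gaussian weights that path is the identity. In this sense the residual principle is necessary. The standard residual wiring is nevertheless suboptimal, both in its conditioning exponent and in its effective depth.

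Several questions remain. We do not estimate the width needed for a given wiring. For activations outside the second part of Proposition~\ref{pr:limit}, our upper bounds concern the limiting law and do not exclude outliers. Shared weights and input-dependent mixing are not covered, and we have not tried to optimize the constant $47$. The harmonic construction approaches the exponent $1/2$ very slowly, and we make no claim about its performance in training.

\appendices

\section{Proof of Proposition~\ref{pr:limit}}
The arguments here are standard; compare~\cite{Yang,CH} for the first part and~\cite{HN} for the sign symmetry in the second.

In the forward pass, each weight matrix $\bv W$ acts on one vector $\bv z$, which is determined by earlier data. Let $\bv W'$ be an independent copy. In the Gaussian case put $\widetilde{\bv W}=\bv W+(\bv W'-\bv W)\bv P$, where $\bv P$ projects onto the span of $\bv z$. In the orthogonal case put $\widetilde{\bv W}=\bv R\bv W$, where $\bv R$ is the reflection exchanging $\bv W\bv z$ and $\bv W'\bv z$, or the identity if they agree. Given the earlier data, $\widetilde{\bv W}$ has the law of $\bv W$ and is independent of $\bv W\bv z$. By induction, the $2L$ new matrices are independent of each other and of all the $\bv D^l$.

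Substituting them changes $\bv J$ by a matrix of rank at most $2L$, which does not affect the limiting law. Given the $\bv D^l$, the new blocks are independent and invariant under left and right rotations. Independent Haar orthogonal matrices are asymptotically free from each other and from bounded, jointly convergent deterministic matrices~\cite{CS}. This gives the limiting singular value law of each block, and then the first claim.

For the second claim, write $\bv X_l=\sum_i\bv D^l_{ii}\bv v_i\bv w_i^\T$, using the columns of $\bv V^l$ and the rows of $\bv W^l$. With probability tending to one, all $\bv z^l$ are nonzero. Changing the sign of $(\bv v_i,\bv w_i,\bv b^l_i)$ preserves its law and the matrix $\bv v_i\bv w_i^\T$, and it exchanges the two values of $\phi'$. So the $\bv D^l_{ii}$ may be replaced by fair choices between these values, independent of each other and of the weights.

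Every pattern of such choices has positive limiting frequency. Hence these diagonal matrices converge strongly, meaning that traces and norms of all polynomials converge. Strong convergence persists when independent GOE matrices are adjoined~\cite[Section 4.2]{FSW}. Each Gaussian weight matrix is a multiple of an off-diagonal corner of a GOE matrix of size $2N$. Apply this to $\bv J\bv J^\T$ and to $\|J\|^2\bv I-\bv J\bv J^\T$. \qed

\section{The Word Basis and Proof of Lemma~\ref{le:series}}
Let $\mathcal H=L^2(\cA,\tau)$ and $\Omega=1$. Fix an orthonormal basis of $L^2(\cB)$ that contains $1$. By the free product construction, $\mathcal H$ has an orthonormal basis of \emph{words}
\[
b_0\gamma_1b_1\cdots\gamma_nb_n\qquad(n\ge0).
\]
Here the $b_i$ are basis elements, the \emph{letters} $\gamma_i$ lie in $\{u_l^{\pm1},v_l^{\pm1}\}$, and $b_i\ne1$ whenever $\gamma_{i+1}=\gamma_i^{-1}$. The algebra $\cB$ acts on $b_0$. A letter $\gamma$ deletes the prefix $1\gamma^{-1}$ if it is present, and otherwise prepends $1\gamma$. We call the letters $u_l,v_l$ positive.

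Let $\Pi_\gamma$ project onto the words with prefix $1\gamma$, and abbreviate $\Pi_l=\Pi_{v_l^{-1}}$. For $b\in\cB$,
\begin{equation}\label{eq:compress}
\Pi_\gamma b\,\Pi_{\gamma'}=\delta_{\gamma\gamma'}\tau(b)\Pi_\gamma .
\end{equation}
Split each letter into $\gamma^-=\gamma\Pi_{\gamma^{-1}}$ and $\gamma^+=\gamma-\gamma^-=\Pi_\gamma\gamma$. By~\eqref{eq:compress}, $u_l^-h_lv_l^+=0$. Thus $X_l=A_l+B_l+C_l$, where
\[
A_l=u_l^-h_lv_l^-=u_l^-h_lv_l,\qquad B_l=u_l^+h_lv_l^-,\qquad C_l=u_l^+h_lv_l^+=u_lh_lv_l^+ .
\]
Equation~\eqref{eq:compress} also gives
\begin{equation}\label{eq:rel}
C_l^*C_k=\delta_{lk}\sigma_l^2(1-\Pi_l),\qquad
A_lA_k^*=\delta_{lk}\sigma_l^2(1-\Pi_{u_l}),\qquad
\|B_lA_l^*\zeta\|^2=\nu_l\sigma_l^2\|A_l^*\zeta\|^2 .
\end{equation}
For the last identity, put $\zeta'=(u_l^-)^*\zeta$. Then $\|A_l^*\zeta\|=\sigma_l\|\zeta'\|$, and $B_lA_l^*\zeta=u_l(1-\Pi_{u_l^{-1}})h_lh_l^*\zeta'$ has squared norm $\nu_l\sigma_l^4\|\zeta'\|^2$.

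Since $v_k^-u_l^+=0$, a factor $A$ or $B$ immediately to the left of a factor $B$ or $C$ gives zero. Hence
\begin{equation}\label{eq:turn}
X_w=\sum_{w=(w',w'')}C_{w''}A_{w'}+\sum_{w=(w',l,w'')}C_{w''}B_lA_{w'} .
\end{equation}
In particular $X_w\Omega=C_w\Omega$. Different walks give different strings of letters, and~\eqref{eq:rel} gives $\|C_w\Omega\|=\sigma_w$. This is the first claim of the lemma.

By~\eqref{eq:rel}, a sum over walks of one length satisfies $\|\sum c_wC_w\|^2\le\sum|c_w|^2\sigma_w^2$. The same holds for $A_w$, by taking adjoints. If $\rho<1$, the norms of $(\diag(C)M_\circ)^n$ and $(\diag(A)M_\circ)^n$ therefore decay exponentially. By~\eqref{eq:turn}, $(\diag(X)M_\circ)^n$ is a sum of $2n+1$ products of two such powers, with at most one factor $\diag(B)M_\circ$ between them. So it also decays exponentially, and the lemma follows. \qed

\section{Proof of Theorem~\ref{th:edge}}\label{ap:edge}
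Write $\Lambda=\Lambda(M,X)$. We may assume $J\ne0$, so that $\Lambda>0$.

\emph{Step 1: reduction to a quadratic form.} Given $\xi\in\mathcal H$, let $y,z\in\mathcal H^{L+1}$ be the unique solution of
\begin{equation}\label{eq:Asys}
y_0=\xi,\qquad y_l=A_lz_l\quad(l\ge1),\qquad z=My .
\end{equation}
Then $z_l=\mathcal I_l\xi$, where $\mathcal I_l$ is the weighted sum of $A_w$ over the walks leading from the input to block $l$. Let $\mathcal O_l$ be the weighted sum of $C_w$ over the walks leading from block $l$ to the output. By~\eqref{eq:fg}, the squared weights times $\sigma_w^2$ sum to $f_l$ in the first case and to $g_l$ in the second.

Let $E$ be a projection commuting with $\cB$ and with all $\Pi_\gamma$. In~\eqref{eq:turn}, insert $E$ between $C_{w''}$ and $A_{w'}$ in the first sum, and next to $h_l$ in the second. Summing with the weights $a_w$ defines
\[
J_E\xi=Ez_0+\sum_{l\ge1}\mathcal O_l\bigl(C_lEz_l+u_l^+Eh_lv_l^-z_l\bigr).
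\]
Let $E_+$ project onto the words whose first letter $\gamma_1$ is positive. Then $J=J_{1-E_+}+J_{E_+}$.

Suppose $E\le1-E_+$, and expand each $\mathcal O_l$ into walks. In each resulting term, the maximal initial run of positive letters consists exactly of the letters prepended after $E$. Different terms have different runs, so they are orthogonal. Using~\eqref{eq:rel} and then dropping $E$, we get
\begin{equation}\label{eq:q}
\|J_E\xi\|^2\le q(z):=\|z_0\|^2+\sum_{l\ge1}G_l\|(1-\Pi_l)z_l\|^2+\sum_{l\ge1}g_l\|B_lz_l\|^2 .
\end{equation}

The adjoint $J^*$ has wiring $M^\T$ and blocks $v_l^{-1}h_l^*u_l^{-1}$, for which the inverse letters are the positive ones. Since $(\gamma^\pm)^*=(\gamma^{-1})^\mp$, we have $(J_{E_+})^*=(J^*)_{E_+}$, and~\eqref{eq:q} applies to it with the roles exchanged. The number $\Lambda$ is unchanged by this exchange. It therefore suffices to prove
\begin{equation}\label{eq:goal}
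q(z)\le(2+\sqrt2)^2\Lambda\|\xi\|^2,
\end{equation}
since then $\|J\|^2\le4(2+\sqrt2)^2\Lambda<47\Lambda$.

\emph{Step 2: splitting the solution.} By~\eqref{eq:rel}, the operators $R_l=A_l^*A_l/\sigma_l^2\le\Pi_l$ are mutually orthogonal projections. For $l\ge1$ and $k\ge0$ put
\[
\chi_l=R_lz_l/f_l,\qquad e_l=f_l\|\chi_l\|^2=\|y_l\|^2/F_l,\qquad d_k=y_k-F_k\sum_{l\ge1}M_{lk}\chi_l .
\]
With $\chi_0=0$ we have $z=Q\chi+Md$. Since $\langle z_l,\chi_l\rangle=e_l$, expanding the squares gives
\begin{equation}\label{eq:pyth}
\sum_{k\ge0}\frac{\|d_k\|^2}{F_k}=\Bigl(\|\xi\|^2+\sum_le_l\Bigr)-2\sum_le_l+\sum_le_l=\|\xi\|^2 .
\end{equation}

By~\eqref{eq:pyth}, the first two terms of $q(Md)$ total at most $\|T\|^2\|\xi\|^2$. For the third, $B_l=B_l\Pi_l$ and the Cauchy--Schwarz inequality give
\[
g_l\|B_l(Md)_l\|^2\le f_lg_l\|X_l\|^2\sum_{k\ge0}\|\Pi_ld_k\|^2/F_k .
\]
The $\Pi_l$ are mutually orthogonal, so
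\begin{equation}\label{eq:qd}
q(Md)\le2\Lambda\|\xi\|^2 .
\end{equation}
Next, $\Pi_l\chi_j=\delta_{lj}\chi_j$, and $\chi_j$ lies in the range of $A_j^*$. So~\eqref{eq:rel} and~\eqref{eq:psi} give
\begin{equation}\label{eq:qchi}
q(Q\chi)=\sum_{j\ge1}\|\chi_j\|^2\Bigl(\sum_{l\ne j}G_lQ_{lj}^2+\nu_jG_jf_j^2\Bigr)=\sum_{j\ge1}\psi_je_j .
\end{equation}

\emph{Step 3: a Carleson embedding.} Put $c_0=\Lambda$ and $c_k=\Lambda+\Psi_k\le2\Lambda$ for $k\ge1$. By~\eqref{eq:psi}, $\sum_{k\ge0}P_{jk}c_k=c_j-\psi_j$. Apply the Cauchy--Schwarz inequality to $f_j\chi_j=\sum_kM_{jk}R_jy_k$ with the weights $F_kc_k$. This gives
\[
\frac{e_j}{c_j-\psi_j}\le\sum_{k\ge0}\frac{\|R_jy_k\|^2}{F_kc_k}.
\]
Summing over $j$ and using the orthogonality of the $R_j$,
\[
\sum_{j\ge1}\frac{e_j}{c_j-\psi_j}\le\frac{\|\xi\|^2}{\Lambda}+\sum_{k\ge1}\frac{e_k}{c_k}.
\]
Since $(c_j-\psi_j)^{-1}-c_j^{-1}\ge\psi_j/(4\Lambda^2)$, it follows that $\sum_j\psi_je_j\le4\Lambda\|\xi\|^2$. Combine this with~\eqref{eq:qd}, \eqref{eq:qchi} and the triangle inequality for the seminorm $\sqrt q$. This proves~\eqref{eq:goal}, and with it the upper bound.

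\emph{Step 4: the lower bound.} Let $\mathcal H_-$ be the closed span of the words with no positive letter. It is invariant under $\cB$, $u_l^-$, $v_l^-$ and $A_l^*$, and $E_+$ vanishes on it. For $\xi\in\mathcal H_-$, Step 1 therefore gives the equality $\|J\xi\|^2=q(z)$.

Given $x\in\mathbb R^{L+1}$, use a Neumann series to define $\omega_k\in\mathcal H_-$ by
\[
\omega_k=F_k^{-1/2}x_k\Omega+\sum_{l\ge1}M_{lk}A_l^*\omega_l\qquad(0\le k\le L).
\]
Put $y_k=F_k\omega_k$ and $z=My$. Then $z_l=(MF^{1/2}x)_l\Omega+\sum_{j\ge1}Q_{lj}A_j^*\omega_j$, and~\eqref{eq:rel} shows that $A_lz_l=y_l$. So this is the solution of~\eqref{eq:Asys} for $\xi=\omega_0$. For this solution,
\[
\chi_l=A_l^*\omega_l,\qquad d_k=F_k^{1/2}x_k\Omega,\qquad e_k=x_k^2+\sum_{l\ge1}e_lP_{lk}\quad(k\ge1).
\]
By~\eqref{eq:pyth}, $\|\xi\|=\|x\|$. Multiplying the equation for $e_k$ by $\Psi_k$ and summing gives $\sum_j\psi_je_j=\sum_{k\ge1}\Psi_kx_k^2$. The vector $\Omega$ is orthogonal to the $\chi_j$ and is killed by all $\Pi_l$. Hence
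\begin{equation}\label{eq:test}
\|J\xi\|^2=\|Tx\|^2+\sum_{j\ge1}\psi_je_j=\|Tx\|^2+\sum_{k\ge1}\Psi_kx_k^2 .
\end{equation}
Thus $\|J\|^2\ge\|T\|^2$ and $\|J\|^2\ge\Psi_k$. Passing to $J^*$ gives $\|J\|^2\ge\widetilde\Psi_k$.

For the last term of~\eqref{eq:Lambda}, take $b\in\cB$ and $\xi=\mathcal I_l^*v_l^{-1}b\Omega\in\mathcal H_-$. By~\eqref{eq:rel}, $\|\xi\|^2=f_l\|b\|_2^2$, and the one-letter component of $z_l=\mathcal I_l\xi$ is $f_lv_l^{-1}b\Omega$. The operator $B_l$ preserves the number of letters and maps this component to $f_lu_lh_lb\Omega$. So $q(z)\ge g_lf_l^2\|h_lb\|_2^2$. The supremum over $b$ gives $\|J\|^2\ge f_lg_l\|X_l\|^2$.

\emph{Step 5: the variance.} In Step 4 choose $x_k=F_k^{1/2}M_{0k}$. Then $\xi=\sum_wa_wA_w^*\Omega=J^*\Omega$, and~\eqref{eq:fg} shows that $e_k=F_kg_k=f_kG_k$. Equation~\eqref{eq:test} becomes
\[
\tau\bigl((JJ^*)^2\bigr)=\sum_{l\ge0}G_lQ_{l0}^2+\sum_{j\ge1}\psi_jf_jG_j .
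\]
The term $l=0$ is $\mu^2$, and the remaining terms give~\eqref{eq:var}. \qed

\section{Proof of Theorem~\ref{th:path}}\label{ap:path}
Suppose $S$ is dominant. The system $z=My$, $y_l=X_lz_l$ is equivalent to $z'=M^Sy'$, $y'_l=X^S_lz'_l$. By Lemma~\ref{le:series}, the latter has exactly one solution for each $y'_0=z_0$. So $J$ is invertible, and $J^{-1}$ is the operator of $(M^S,X^S)$. Theorem~\ref{th:edge}, applied to both wirings, gives~\eqref{eq:cond}.

Conversely, suppose $J$ is invertible. For $t\in[0,1]^L$, define a matrix $\cP(t)$ over $\cA$ by
\[
\cP(t)y=\Bigl(z_0,\ \bigl((1-t_l)y_l-t_lX_lz_l\bigr)_{l\ge1}\Bigr),\qquad z=My .
\]
Since $1-\diag(X)M_\circ$ is invertible, a Schur complement shows that $\cP(t)$ is invertible when all $t_l=1/2$. We will move $t$ to a corner of the cube while keeping $\cP(t)$ invertible.

\emph{Claim.} If $\cP=\cP(t)$ is invertible and $t_l=1/2$, then it remains invertible either for all $t_l\in[0,1/2]$ or for all $t_l\in[1/2,1]$.

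Steps 1 and 2 prove the claim.

\emph{Step 1: splitting a spectrum.} For $\zeta\in\mathcal H$, let $y$ be such that $\cP y$ equals $\zeta$ in row $l$ and zero elsewhere. Define $Z\in\cA$ by $Z\zeta=-X_lz_l/2$, so that $(1-Z)\zeta=y_l/2$. Let $\cP_{\alpha,\beta}$ be $\cP$ with row $l$ replaced by $(\alpha y_l-\beta X_lz_l)/2$. Then $\cP_{\alpha,\beta}\cP^{-1}$ differs from the identity only in row $l$, where its diagonal entry is $\alpha(1-Z)+\beta Z$. Thus
\begin{equation}\label{eq:pencil}
\cP_{\alpha,\beta}\text{ is invertible}\iff\alpha(1-Z)+\beta Z\text{ is invertible}.
\end{equation}

For $|\beta|=1$, the map $u_l\mapsto\beta u_l$ extends to a trace-preserving automorphism of $\cA$ fixing $\cB$ and the other generators. It sends $\cP$ to $\cP_{1,\beta}$, which is therefore invertible. By~\eqref{eq:pencil}, the spectrum of $Z$ avoids the line $|\lambda|=|1-\lambda|$, that is, $\operatorname{Re}\lambda=1/2$.

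The same automorphism sends $Z$ to $\beta Z(1-Z+\beta Z)^{-1}$. The average of $\beta\lambda/(1-\lambda+\beta\lambda)$ over $|\beta|=1$ is $0$ for $\operatorname{Re}\lambda<1/2$ and $1$ for $\operatorname{Re}\lambda>1/2$. Hence $\tau(Z)$ is the trace of the Riesz idempotent of $Z$ for the half-plane $\operatorname{Re}\lambda>1/2$.

\emph{Step 2: the trace is $0$ or $1$.} Let $\mathcal K$ be the closed span of the words ending in $u_l^{-1}1$. It reduces $\cB$ and every generator other than $u_l$. The operator $u_l$ moves exactly one basis word between $\mathcal K$ and $\mathcal K^\perp$, namely $u_l^{-1}\Omega\mapsto\Omega$.

For $s\in\mathbb C\setminus\{0\}$, let $\Gamma$ equal $1/s$ on $\mathcal K$ and $1$ on $\mathcal K^\perp$. Let $P_\Omega$ project onto $\mathbb C\Omega$. Then $\Gamma$ commutes with $X_k$ for $k\ne l$, and
\[
\Gamma X_l\Gamma^{-1}=\bigl(1+(s-1)P_\Omega\bigr)X_l .
\]
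So the invertible operator $\Gamma\cP\Gamma^{-1}\cP^{-1}$ differs from the identity only in row $l$, where its diagonal entry is $1+(s-1)P_\Omega Z$. Applying this entry to $\Omega$ shows that $1+(s-1)\tau(Z)\ne0$ for every $s\ne0$. This forces $\tau(Z)\in\{0,1\}$.

An idempotent of $\cA$ is similar to an orthogonal projection, and $\tau$ is faithful. The Riesz idempotent is therefore $0$ or $1$, and the spectrum of $Z$ lies on one side of the line. If $|\lambda|<|1-\lambda|$ on the spectrum, then~\eqref{eq:pencil} with $\alpha=2(1-t_l)$ and $\beta=2t_l$ gives invertibility for $t_l\le1/2$. Otherwise it gives invertibility for $t_l\ge1/2$. This proves the claim.

\emph{Step 3: the corner is a dominant path.} Apply the claim to $t_1,\dots,t_L$ in turn. We obtain a curve of invertible operators that ends at the indicator vector of some set $S$. At that point the rows of $\cP$ are $y'_0$, $y'_l$ for $l\notin S$, and $-X_ly'_l$ for $l\in S$. Injectivity shows that the scalar map $y\mapsto y'$ is invertible, so $a_S\ne0$. It then follows that $X_l$ is invertible for each $l\in S$.

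Along the curve, row $l$ is an invertible multiple of $y'_l-r_lX^S_lz'_l$. Here $r_l=t_l/(1-t_l)$ for $l\notin S$, and $r_l=(1-t_l)/t_l$ for $l\in S$. Hence $1-\diag(r_lX^S_l)M^S_\circ$ is invertible along a curve from $r=0$ to $r=(1,\dots,1)$. By compactness, its inverse is uniformly bounded there.

Let $\rho(r)$ be the spectral radius of $K(r)=\bigl(r_l^2\|X^S_l\|_2^2(M^S_{lk})^2\bigr)_{l,k\ge1}$. It is continuous, vanishes at $r=0$, and equals $\rho(M^S,X^S)$ at the other end. Whenever $\rho(r)<1$, Lemma~\ref{le:series} shows that the squared $2$-norms of the entries of the inverse sum to
\[
\sum_{n\ge0}\bv 1^\T K(r)^n\bv 1\ge\frac1{1-\rho(r)} .
\]
So $\rho(r)$ cannot reach $1$, and $S$ is dominant.

\emph{Step 4: uniqueness.} Let $S$ be any dominant path, and let $Z_l$ be the operator of Step 1 at the center of the cube. Solve for $y'$ by the Neumann series of $(M^S,X^S)$. For $l\notin S$, the formula $Z_l\zeta=-X_lz'_l/2$ expresses $Z_l$ as a series in the $X^S_w$ with $w\ne\emptyset$. Hence $\tau(Z_l)=0$. For $l\in S$, row $l$ reads $y'_l-X_l^{-1}z'_l=-2X_l^{-1}\zeta$, and $(1-Z_l)\zeta=z'_l/2$. So $1-Z_l$ is such a series, and $\tau(Z_l)=1$. Therefore $S=\{l:\tau(Z_l)=1\}$. \qed

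\end{document}
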